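# The Sum-Rate Dispersion of the Multi-Antenna Gaussian Multiple-Access Channel Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one encoder, optimizing the meta-converse over the input prior is a convex problem. With several independent encoders the prior must be a product, and convexity is lost. We solve this problem to second order for the real Gaussian multiple-access channel with $K$ single-antenna users and $d$ receive antennas, under per-codeword power limits and average error probability $\varepsilon$. We assume that the users do not split into two groups with orthogonal signatures. The product-prior meta-converse and the maximal sum rate then have the same $\sqrt n$ term. For $\varepsilon>1/2$ the dispersion has a closed form. For $\varepsilon<1/2$ it is an infimum over the users' temporal covariance matrices, of unbounded size, and non-commuting matrices can be strictly better than time sharing with power control. This infimum encodes two-prover quantum games. Using $\mathrm{MIP}^*=\mathrm{RE}$, we deduce that when $K$ and $d$ are part of the input, no algorithm approximates the dispersion for $\varepsilon<1/2$ to within $1/40$. This holds even for gains in $\{0,\pm1\}$, rational powers, and sum capacity exactly $\frac d2\log2$. The channel and all codes are classical.

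**Index Terms:** Finite blocklength, meta-converse, prior optimization, multiple-access channel, dispersion, computability, nonlocal games.

## I. Introduction

The meta-converse of Polyanskiy, Poor, and Verdú [2] becomes a bound on all codes once it is optimized over an input prior. Elkayam and Feder [1] ask when this optimum can be computed. For one encoder and matched decoding they obtain a linear program, equivalent to that of Matthews [3], which has polynomial size for memoryless channels over fixed alphabets. They leave open the multi-terminal case, in which the encoders' priors multiply.

Two questions arise there. Does the meta-converse over product priors still describe the best codes beyond first order? If so, can its asymptotics be computed? We answer both for the sum rate of the Gaussian multiple-access channel (MAC) with a multi-antenna receiver. Under a connectivity assumption the first answer is yes. The second is no.

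### A. Covariance Allocations as a Primitive

To approach the sum capacity, the users must make the received signal nearly white in time. The individual signals need not be white, since their temporal covariances $B_1,\dots,B_K$ only have to add up correctly at the receiver.

This freedom has no effect on the sum capacity, but it changes the dispersion. The information density contains the inner products of different users' codewords, whose second moments are $\operatorname{tr}(B_kB_l)$. Prior optimization therefore minimizes a bilinear form in positive semidefinite matrices under linear constraints. If the constraints say that certain sums of matrices equal the identity, the matrices form quantum measurements, and the objective is governed by a two-prover game. The number of channel uses plays the role of the dimension of the entangled state.

### B. Contributions

1. **The exact sum-rate dispersion (Section III).** For every connected channel and every $\varepsilon\in(0,1)$, we determine the maximal sum rate and the product-prior meta-converse up to $o(\sqrt n)$ nats (Theorem 6). The converse makes no structural assumption on the codes.
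2. **An explicit gain over time sharing (Section IV-B).** On a channel with $36$ users and $9$ antennas the dispersion for $\varepsilon<1/2$ is $27/8$. Commuting covariances give at least $57/16$.
3. **Uncomputability (Section IV-C).** With $K$ and $d$ unbounded, the dispersion for $\varepsilon<1/2$ cannot be approximated to within $1/40$ (Theorem 13). Consequently no computable hierarchy of lower bounds converges to it on all channels (Corollary 14).

### C. Relation to Prior Work

Second-order achievability for the scalar Gaussian MAC, including the variance contributed by codeword inner products, is due to MolavianJazi and Laneman [4] and to Scarlett, Martinez, and Guillén i Fàbregas [5]. Yavas, Kostina, and Effros [6] refined it and treated many users. Our direct part applies their kind of argument to colored codewords.

On the converse side, Kosut [8] sharpened Ahlswede's wringing method [7] to show that the second-order term is $O(\sqrt n)$ for two users. Tan [9] studies the corner points of the Gaussian MAC, and [10] studies the weighted sum rate of discrete MACs. These are the works closest to Theorem 6.

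Our converse borrows several ideas. Polyanskiy and Verdú [11] transfer Gaussian concentration to the output of a good code. Gaussian limits for typical projections go back to Sudakov and to Diaconis and Freedman [12], and a related analysis of inner products appears in [13]. Bounding a covariance by minimax reweighting comes from robust statistics [14]. We also use Cramér's decomposition theorem [15].

Uncomputability is known for channels with memory [16], and undecidability for network coding [17]. Kochen–Specker sets and nonlocal games have been used to study coding when the terminals share entanglement [18], [19]. Here nothing is shared, the channel is memoryless, and its capacity is explicit. The hardness comes from the theorem of Ji, Natarajan, Vidick, Wright, and Yuen [20], which we use as a black box.

### D. Organization

Section II defines the product-prior meta-converse and covariance allocations. Section III proves the dispersion formula, Section IV studies its computability, and Section V concludes. Three longer proofs are in the appendices.

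Logarithms are natural and $\Phi$ is the standard normal CDF. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For an $m\times m$ matrix, $\tau(A)=\operatorname{tr}(A)/m$ and $\|A\|_\tau=\|A\|_F/\sqrt m$.

## II. Product Priors and Covariance Allocations

### A. The product-prior meta-converse

User $k\in[K]$ has a nonzero signature $h_k\in\mathbb R^d$ and a power $P_k>0$. Over $n$ channel uses it sends $x_k\in\mathbb R^n$ with $|x_k|^2\le nP_k$. The receiver observes
$$Y=\sum_k h_kx_k^{\mathsf T}+Z\in\mathbb R^{d\times n},$$
where $Z$ has i.i.d. standard normal entries. Let $W(y\mid x)$ be the channel density. The channel is *connected* if the graph on $[K]$ that joins $k$ and $l$ when $\langle h_k,h_l\rangle\ne0$ is connected.

Messages are independent and uniform. Let $M^*(n,\varepsilon)$ be the largest product of message-set sizes for which all messages can be decoded with average error probability at most $\varepsilon$.

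**Definition 1 (Product-prior meta-converse).** A *scheme* of rate $R$ consists of a prior $Q=Q_1\times\dots\times Q_K$ obeying the power limits and a measurable test $T(x,y)\in[0,1]$ such that
$$\int T(x,y)\,Q(dx)\le e^{-R}\quad\text{for every }y. \tag{1}$$
Its *success* is $\mathbb E\,T(X,Y)$, where $X\sim Q$ is sent through $W$. Let $R^*(n,\varepsilon)$ be the supremum of the rates of schemes with success at least $1-\varepsilon$.

Here $e^RT(x,y)Q(dx)$ is the capped reverse channel of [1], with its normalization written as an inequality. So this is the program of [1], restricted to product priors.

A code gives a scheme. Take $Q_k$ to be the law of user $k$'s codeword, and $T(x,y)$ to be the conditional probability, given $X=x$, that the decision at $y$ equals the message tuple. Hence
$$\log M^*(n,\varepsilon)\le R^*(n,\varepsilon). \tag{2}$$

### B. Allocations

Set
$$S=I+\sum_kP_kh_kh_k^{\mathsf T},\qquad C=\tfrac12\log\det S,\qquad V_0=\tfrac12\operatorname{tr}(I-S^{-2}),\qquad g_{kl}=h_k^{\mathsf T}S^{-1}h_l .$$

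**Definition 2 (Allocation).** An *allocation of order $m$* is a tuple $B=(B_1,\dots,B_K)$ of real symmetric positive semidefinite $m\times m$ matrices with
$$\tau(B_k)=P_k\ \text{ for all }k,\qquad \sum_kh_kh_k^{\mathsf T}\otimes(B_k-P_kI)=0. \tag{3}$$
For any tuple of symmetric matrices of a common size, put
$$v(B)=\sum_{k<l}g_{kl}^2\,\tau(B_kB_l).$$
Let $v_-$ be the infimum of $v(B)$ over allocations of all orders, and let $v_+=\sum_{k<l}g_{kl}^2P_kP_l$. Write $V_\pm=V_0+v_\pm$.

The *white* allocation $B_k=P_kI$ has $v(B)=v_+$.

**Lemma 3 (White is largest).** Every allocation satisfies $0\le v(B)\le v_+$.

*Proof.* Nonnegativity is clear. Put $\Delta_k=B_k-P_kI$. Applying $S^{-1}h_l$ on both sides of the first tensor factor in (3) gives $\sum_kg_{kl}^2\Delta_k=0$. Since $\tau(\Delta_k)=0$,
$$v(B)=v_++\sum_{k<l}g_{kl}^2\tau(\Delta_k\Delta_l)=v_+-\tfrac12\sum_lg_{ll}^2\tau(\Delta_l^2).\qquad\blacksquare$$

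**Lemma 4 (Rounding).** Consider a sequence of positive semidefinite tuples $B$, of arbitrary orders, such that $\tau(B_k)\to P_k$ and
$$\Big\|\sum_k\langle u,h_k\rangle^2(B_k-P_kI)\Big\|_\tau\to0\quad\text{for every }u\in\mathbb R^d. \tag{4}$$
Then the distance from $v(B)$ to $[v_-,v_+]$ tends to zero.

The proof is in Appendix A.

### C. The information density

Let $\gamma_m=\mathcal N(0,S)^{\otimes m}$. For inputs of length $m$, expanding the Gaussian densities and using $\sum_kg_{kk}P_k=\operatorname{tr}(I-S^{-1})$ gives
$$\log\frac{W(Y\mid x)}{\gamma_m(Y)}=mC+U+N+\tfrac12\sum_kg_{kk}\big(|x_k|^2-mP_k\big), \tag{5}$$
where
$$U=\sum_{k<l}g_{kl}\langle x_k,x_l\rangle,\qquad N=\sum_kh_k^{\mathsf T}S^{-1}Zx_k-\tfrac12\operatorname{tr}\big[(I-S^{-1})(ZZ^{\mathsf T}-mI)\big].$$

**Lemma 5 (Noise term).** Let the inputs be random, independent of $Z$, with $|X_k|^2=O(m)$. Then $\mathbb EN^2=O(m)$. If also $\langle X_k,X_l\rangle/m\to P_k\mathbf 1\{k=l\}$ in probability, then for every real $s$,
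$$\mathbb E\,e^{is(U+N)/\sqrt m}=e^{-s^2V_0/2}\,\mathbb E\,e^{isU/\sqrt m}+o(1).$$

*Proof.* Condition on $X$. The linear part of $N$ is Gaussian with variance $\sum_{k,l}h_k^{\mathsf T}S^{-2}h_l\langle X_k,X_l\rangle$. The quadratic part is a sum of $m$ centered i.i.d. terms of variance $\frac12\operatorname{tr}(I-S^{-1})^2$. This gives the first claim.

By rotational invariance of $Z$, we may assume that the inputs are supported on the first $K$ coordinates. The linear part is then independent of all but $K$ of the quadratic terms. Its variance divided by $m$ tends in probability to $\operatorname{tr}(S^{-1}-S^{-2})$. The two limiting variances add to $V_0$. By the central limit theorem, the conditional characteristic function of $N/\sqrt m$ tends to $e^{-s^2V_0/2}$ in probability. $\blacksquare$

## III. The Sum-Rate Dispersion

**Theorem 6 (Dispersion formula).** For every connected channel and every $\varepsilon\in(0,1)$, both $\log M^*(n,\varepsilon)$ and $R^*(n,\varepsilon)$ equal
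$$nC+\sqrt{nV_\varepsilon}\;\Phi^{-1}(\varepsilon)+o(\sqrt n),\qquad V_\varepsilon=\begin{cases}V_-,&\varepsilon<1/2,\\ V_+,&\varepsilon\ge1/2.\end{cases}$$

If the matrices $h_kh_k^{\mathsf T}$ are linearly independent, only white allocations exist and $V_-=V_+$. If $d=1$, diagonal allocations with nearly disjoint supports give $V_-=V_0$.

By (2), it suffices to bound $M^*$ from below and $R^*$ from above.

### A. Achievability

Fix an allocation $B$ of order $m$. Mixing in a small multiple of the white allocation changes $v(B)$ arbitrarily little, so we may assume that every $B_k$ is positive definite. Leaving fewer than $m$ channel uses idle, we may also assume $n=m\ell$.

*The prior.* Write $B_k=\sum_{j=1}^mb_{kj}b_{kj}^{\mathsf T}$ with $b_{k1},\dots,b_{km}$ orthogonal, and set
$$X_k=\sum_jb_{kj}\otimes\xi_{kj},\qquad \xi_{kj}\in\mathbb R^\ell.$$
Let $Q_k^G$ be the law of $X_k$ when the $\xi_{kj}$ are independent standard Gaussian vectors. Let $Q_k$ be its law when each is conditioned on $\ell-\ell^{1/4}\le|\xi_{kj}|^2\le\ell$.

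By the Berry–Esseen theorem each conditioning event has probability $\Omega(\ell^{-1/4})$. Thus $Q_k\le n^mQ_k^G$ for large $n$. Under $Q_k$ we have $nP_k-O(n^{1/4})\le|X_k|^2\le nP_k$.

*The rates.* For $J\subseteq[K]$ put
$$A_J=\sum_{k\in J}h_kh_k^{\mathsf T}\otimes B_k,\qquad f(J)=\frac1{2m}\log\det(I+A_J).$$
The function $f$ is strictly increasing and submodular, and $f([K])=C$ by (3).

If $J$ is nonempty and proper, connectivity gives $\operatorname{tr}(A_JA_{J^c})>0$. Hence
$$\frac{\det(I+A_J+A_{J^c})}{\det(I+A_J)}=\det\big(I+A_{J^c}^{1/2}(I+A_J)^{-1}A_{J^c}^{1/2}\big)<\det(I+A_{J^c}).$$
That is, $C<f(J)+f(J^c)$.

For an ordering of the users, give each user the increment of $f$ when it is added. These rates sum to $C$, and by submodularity they sum to at most $f(J)$ on each $J$. The last inequality is strict when a nonempty proper $J$ comes last in the ordering. Averaging over all orderings gives $\rho_k>0$ with
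$$\sum_k\rho_k=C,\qquad \sum_{k\in J}\rho_k<f(J)\quad\text{for }\emptyset\ne J\ne[K]. \tag{6}$$
Fix $t\in\mathbb R$, and draw $M_k=\lceil e^{n\rho_k+t\sqrt n/K}\rceil$ independent codewords from $Q_k$.

*The decoder.* For nonempty $J$ let
$$\imath_J(x;y)=\log\frac{W(y\mid x)}{\int W(y\mid x'_J,x_{J^c})\prod_{k\in J}Q^G_k(dx'_k)}.$$
Decode to the unique tuple, if there is one, with $\imath_J>\sum_{k\in J}\log M_k+n^{1/4}$ for every nonempty $J$. By Markov's inequality, a tuple that is wrong exactly on $J$ passes with probability at most $n^{mK}e^{-n^{1/4}}/\prod_{k\in J}M_k$. So the probability that any wrong tuple passes tends to zero.

Now consider the transmitted tuple. View the noise as $dm$ vectors in $\mathbb R^\ell$. The Gram matrix of these vectors and the $\xi_{kj}$, divided by $\ell$, tends to the identity in probability. Therefore $\imath_J/n\to f(J)$ in probability. By (6), all tests with $J\ne[K]$ are passed with probability tending to one.

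For $J=[K]$ the denominator is $\gamma_n$, by (3). Equation (5) gives $\imath_{[K]}=nC+U+N+O(n^{1/4})$, with
$$U=\sum_{k<l}g_{kl}\sum_{j,j'}\langle b_{kj},b_{lj'}\rangle\langle\xi_{kj},\xi_{lj'}\rangle .$$
The variables $\langle\xi_{kj},\xi_{lj'}\rangle/\sqrt\ell$ converge jointly to independent standard normals. Without conditioning this is the multivariate central limit theorem. Conditioning changes only the lengths of the vectors, whose ratios to $\sqrt\ell$ still tend to one.

Hence $U/\sqrt n\Rightarrow\mathcal N(0,v(B))$. By Lemma 5, the ensemble error probability is at most $\Phi\big(t/\sqrt{V_0+v(B)}\big)+o(1)$. Taking $v(B)$ close to $v_-$ for $\varepsilon<1/2$, and $B$ white otherwise, proves the lower bound. $\blacksquare$

### B. The converse

Fix $t\in\mathbb R$. A *$t$-sequence* is a sequence of schemes, along increasing blocklengths, with $R\ge nC+t\sqrt n-o(\sqrt n)$. Let $p$ be the supremum, over $t$-sequences, of the limit superior of the success. We will show that
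$$p\le\max_{v\in[v_-,v_+]}\Phi\big(-t/\sqrt{V_0+v}\big). \tag{7}$$
For $t$ slightly larger than $\sqrt{V_\varepsilon}\,\Phi^{-1}(\varepsilon)$, the right side is less than $1-\varepsilon$. Then $R^*(n,\varepsilon)\le nC+t\sqrt n$ for all large $n$, which completes the theorem.

We may assume $p>0$. Call a $t$-sequence *extremal* if its success tends to $p$. One exists by a diagonal argument. A *restriction* conditions each $Q_k$ on a set whose probability is bounded away from zero, and keeps the same test.

**Lemma 7 (Success is evenly spread).** Every restriction of an extremal sequence is extremal. Moreover, for an extremal sequence,
$$\sup\Big|\mathbb E\Big[(T(X,Y)-p)\prod_kf_k(X_k)\Big]\Big|\to0, \tag{8}$$
where the supremum is over measurable complex functions with $|f_k|\le1$.

*Proof.* A restriction satisfies (1) with $R$ reduced by $O(1)$, so it is a $t$-sequence. By the definition of $p$, every sequence of product sets $\mathcal A$ therefore has $\mathbb E[(T-p)\mathbf 1_{\mathcal A}(X)]\le o(1)$.

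A product set is one of $2^K$ product sets that partition the input space, and the corresponding expectations sum to $o(1)$. So each of them is $o(1)$. This proves the first claim, and (8) for indicators. A function with values in $[0,1]$ is an average of indicators, so multilinearity gives (8) in general. $\blacksquare$

We next discard a few time directions. Given a subspace of $\mathbb R^n$ of dimension $m=n-O(n^{0.4})$, identify it isometrically with $\mathbb R^m$. Write $\tilde X_k$ and $\tilde Y$ for the projected inputs and output, and put
$$B_k=\mathbb E\,\tilde X_k\tilde X_k^{\mathsf T}.$$
From now on $U$ and $N$ refer to the projected variables.

As reference output law take $\gamma_m$ for $\tilde Y$, and independent $\mathcal N(0,n)$ variables for the other $d(n-m)$ output coordinates. Let $\imath$ be the information density relative to this law. The discarded coordinates contribute at most $\frac d2(n-m)\log n+\|Y\|_F^2/(2n)$. So (5) and the power limits give
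$$\imath\le nC+U+N+o_P(\sqrt n). \tag{9}$$
By (1) and a change of measure, for every $\theta\in\mathbb R$ and every measurable $\mathcal D\subseteq\mathbb R^{d\times m}$,
$$\mathbb E\big[T\,\mathbf 1\{\tilde Y\in\mathcal D\}\big]\le\mathbb P\{\imath>R+\theta\}+e^{\theta}\gamma_m(\mathcal D). \tag{10}$$

**Lemma 8 (Trimming).** For every $\eta>0$ there are an extremal sequence and subspaces of codimension $O(n^{0.4})$ such that:

- (a) $B_k\preceq cI+E_k$, where $E_k\succeq0$ and $\|E_k\|_F=O(n^{0.4})$;
- (b) for $l<k$, almost surely $\big|\tilde X_l^{\mathsf T}B_k\tilde X_l/m-\tau(B_kB_l)\big|\le\eta$.

The constants may depend on $\eta$, but not on $n$.

**Lemma 9 (Whiteness and Gaussian limit).** For such a sequence, $\tau(B_k)\to P_k$ and (4) holds. Moreover, for every real $s$,
$$\limsup\big|\mathbb E\,e^{isU/\sqrt m}-e^{-s^2v(B)/2}\big|\le c_0\eta s^2,\qquad c_0=\tfrac12\sum_{k<l}g_{kl}^2.$$

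These lemmas are proved in Appendices B and C.

*Proof of (7).* Fix $\eta$ and take the sequence of Lemma 8. We have $|\tilde X_k|^2\le nP_k$ and $\mathbb E|\tilde X_k|^2/m\to P_k$, so $|\tilde X_k|^2/m\to P_k$ in probability. For $k\ne l$, (a) gives $\mathbb E\langle\tilde X_k,\tilde X_l\rangle^2=\operatorname{tr}(B_kB_l)=O(n)$. Thus Lemma 5 applies, and $(U+N)/\sqrt n$ is tight.

Pass to a subsequence on which its law converges to some $\nu_\eta$ and $v(B)$ converges to some $v_\eta$. Lemma 4 gives $v_\eta\in[v_-,v_+]$. By Lemmas 5 and 9, the characteristic function of $\nu_\eta$ is within $c_0\eta s^2$ of that of $\mathcal N(0,V_0+v_\eta)$.

Apply (10) with $\mathcal D$ the whole space and $\theta=-n^{1/4}$. Together with (9), this gives $p\le\nu_\eta([t,\infty))$. Finally let $\eta\to0$ along a sequence on which $v_\eta\to v$. Then $\nu_\eta\Rightarrow\mathcal N(0,V_0+v)$, and (7) follows. $\blacksquare$

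## IV. Computing the Dispersion

### A. Channels from set systems

A *context system* is a finite set of *variables* together with $d$ subsets, called *contexts*, such that:

- each context has at least two variables, and two contexts share at most one;
- each variable $z$ lies in $r_z$ contexts, where $r_z\in\{1,2,4,8,\dots\}$;
- the hypergraph formed by the contexts is connected.

A *fractional solution* is a nonnegative vector $q=(q_z)$ that sums to one on every context.

Given a strictly positive fractional solution, define a channel $W_q$ with one antenna per context. Each variable $z$ contributes $r_z$ users, each of power $q_z/r_z$. Their signatures are the columns of a Hadamard matrix $H_z$ of order $r_z$, placed on the antennas whose contexts contain $z$ and extended by zeros.

**Proposition 10 (Dispersion of a context system).** The channel $W_q$ is connected and has $S=2I$, $C=\frac d2\log2$ and $V_0=3d/8$. Its allocations correspond bijectively to families of real positive semidefinite matrices $(\Pi_z)$ satisfying
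$$\tau(\Pi_z)=q_z,\qquad \sum_{z\in c}\Pi_z=I\quad\text{for every context }c. \tag{11}$$
Each user of $z$ has covariance $\Pi_z/r_z$, and
$$v(B)=\frac14\sum_c\ \sum_{\{z,z'\}\subseteq c,\ z\ne z'}\tau(\Pi_z\Pi_{z'}). \tag{12}$$

*Proof.* Since $H_zH_z^{\mathsf T}=r_zI$, the users of $z$ add $q_z$ to the diagonal entry of $S$ at each context containing $z$, and nothing elsewhere. Thus $S=2I$.

Given an allocation, let $B_{z,1},\dots,B_{z,r_z}$ be the matrices of the users of $z$, and let $\Pi_z$ be their sum. Their contribution to $\sum_kh_kh_k^{\mathsf T}\otimes B_k=I$ is
$$(H_z\otimes I)\operatorname{diag}(B_{z,1},\dots,B_{z,r_z})(H_z^{\mathsf T}\otimes I).$$
Every diagonal block of this contribution is $\Pi_z$. Its off-diagonal blocks vanish, because no other variable contributes to the same pair of antennas. So the contribution is $I\otimes\Pi_z$, and inverting $H_z$ gives $B_{z,j}=\Pi_z/r_z$. The remaining conditions of (3) are exactly (11). Conversely, (11) defines an allocation in this way.

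Users of the same variable have orthogonal signatures. Users of different variables have inner product $\pm1$ if the variables share a context, and $0$ otherwise. This gives connectivity. Since $S^{-1}=I/2$, it also gives (12). $\blacksquare$

Projections that sum to the identity are mutually orthogonal. So if (11) has a solution in projections, then $V_-=V_0$.

### B. Worked example: a Kochen–Specker channel

A commuting allocation can be diagonalized by one rotation of the time axis. It then describes time sharing with power control. Such allocations do not always suffice.

**Proposition 11 (A gain over time sharing).** There is a connected channel with $36$ users and $9$ antennas for which $V_-=27/8$, while every commuting allocation has $V_0+v(B)\ge57/16$.

*Proof.* Cabello, Estebaranz, and García-Alcaine [22] give $18$ lines in $\mathbb R^4$ arranged in $9$ orthogonal bases, with each line in exactly two bases. With bases as vertices and lines as edges, they form a simple connected $4$-regular graph.

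Take the lines as variables, the bases as contexts, and $q_z=1/4$. An edge $\{a,b\}$ then contributes two users, with signatures $e_a\pm e_b$ and power $1/8$. The projections onto the lines satisfy (11), so $V_-=V_0=27/8$.

For a commuting allocation, diagonalize the $\Pi_z$ simultaneously. Each diagonal position gives a fractional perfect matching $q'$ of the graph, and (12) is the average over positions of
$$\frac18\sum_c\Big(1-\sum_{z\in c}(q'_z)^2\Big).$$
This concave function is minimized at an extreme point of the fractional perfect matching polytope. An extreme point consists of vertex-disjoint edges of weight $1$ and odd cycles of weight $1/2$ [23]. Since nine is odd, there is at least one cycle. Each vertex on it contributes $1/16$, so $v(B)\ge3/16$. $\blacksquare$

### C. Uncomputability

A *game* has finite question sets $\mathcal X,\mathcal Y$, which we take to be disjoint, a distribution $\mu$ on $\mathcal X\times\mathcal Y$, a finite answer set, and a rule accepting or rejecting each $(x,y,a,b)$. In a finite-dimensional quantum strategy, each player answers by measuring its half of a shared state.

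Suppose that for every question $\omega\in\mathcal X\cup\mathcal Y$ we have positive semidefinite matrices $\Pi_{\omega,a}$ with $\sum_a\Pi_{\omega,a}=I$. They define a strategy on a maximally entangled state, in which the second player uses the transposed matrices. On questions $(x,y)$ it gives answers $(a,b)$ with probability $\tau(\Pi_{x,a}\Pi_{y,b})$.

**Theorem 12 (Ji, Natarajan, Vidick, Wright, and Yuen [20]).** From a Turing machine one can compute a game with the following properties. If the machine halts, the game is won with probability one by projective measurements on a finite-dimensional maximally entangled state. Otherwise every finite-dimensional quantum strategy wins with probability at most $1/2$.

The perfect strategy in [20] is synchronous, which is why its state can be taken maximally entangled [21]. We may also take its matrices real, by replacing $A+iA'$ with $\left(\begin{smallmatrix}A&-A'\\A'&A\end{smallmatrix}\right)$.

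**Theorem 13 (The dispersion is uncomputable).** From a Turing machine one can compute a finite nonempty list of connected channels, with signatures in $\{0,\pm1\}^d$, rational powers and $S=2I$, such that:

1. if the machine halts, some channel in the list has $V_-\le 3d/8+1/16$;
2. otherwise, every channel in the list has $V_-\ge3d/8+1/8$.

Hence no algorithm, given such a channel, outputs $V_-$ to within $1/40$.

*Proof.* Take the game of Theorem 12. Add answers that always lose, so that the number $\alpha$ of answers is at least $3$ and there is at least one added answer, $\bot$. Both properties of the game are preserved.

Call $\{(x,a),(y,b)\}$ a *conflict* if $\mu(x,y)>0$ and $(x,y,a,b)$ is rejected, or if $a=b=\bot$. Introduce a variable $(\omega,a)$ for each question and answer, and form three kinds of contexts:

- for each question $\omega$, the set of all variables $(\omega,a)$;
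- for each conflict, its two variables together with a new slack variable;
- pairs consisting of a variable $(\omega,a)$ and a new slack variable, added until $(\omega,a)$ lies in a number of contexts that is a power of two.

Two contexts share at most one variable, and the conflicts between the answers $\bot$ make the system connected. So this is a context system.

Let $d$ be its number of contexts, and put $\lambda=1/(2d)$ and $D=4d\alpha$. The list consists of the channels $W_q$ for all strictly positive fractional solutions $q$ whose entries are multiples of $1/D$.

*The grid is fine enough.* We claim that for every fractional solution $q^0$ there is a listed $q$ with $q\ge(1-\lambda)q^0$. Let $q^{\mathrm u}$ be the solution that gives each $(\omega,a)$ the value $1/\alpha$. All its entries are at least $1/\alpha$, because $\alpha\ge3$.

Start from $(1-\lambda)q^0+\lambda q^{\mathrm u}$. Round the distribution of each question to multiples of $1/D$, keeping its sum and moving each entry by less than $1/D$. Then recompute the slack variables. Every entry moves by less than $2/D=\lambda/\alpha$, so the result strictly exceeds $(1-\lambda)q^0$ in every entry. This proves the claim, and shows that the list is nonempty.

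*The machine halts.* Take real $m\times m$ projections forming a perfect strategy, with zero projections for the added answers. The two projections of a conflict have product of trace zero, so they are orthogonal. Give each slack variable the projection that completes its context to $I$. The resulting family $(\Pi_z)$ makes (12) vanish.

Let $q^0_z=\tau(\Pi_z)$, and choose a listed $q\ge(1-\lambda)q^0$. Then $q^1=(q-(1-\lambda)q^0)/\lambda$ is a fractional solution. The matrices
$$(\Pi_z\otimes I_{2d-1})\oplus q^1_zI_m$$
satisfy (11) for $q$. Only the last summand contributes to (12), and it occupies a fraction $\lambda$ of the dimensions. Within a context, the products $q^1_zq^1_{z'}$ over unordered pairs sum to at most $1/2$. Therefore $v_-\le\lambda d/8=1/16$.

*The machine does not halt.* Any solution of (11), for any $q$, defines a quantum strategy. Each conflict lies in a context, and all terms of (12) are nonnegative. So the losing probability is at most
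$$\sum_{\text{conflicts}}\tau(\Pi_{x,a}\Pi_{y,b})\le4v(B).$$
It is at least $1/2$ by Theorem 12. Therefore $v_-\ge1/8$.

Since $2/40<1/16$, running a $1/40$-approximation algorithm on each listed channel would decide whether the machine halts. $\blacksquare$

**Corollary 14 (No effective letter bound or converse).** On the class of channels in Theorem 13:

1. no computable function of the channel bounds the order needed for an allocation to come within $1/50$ of $v_-$;
2. no algorithm enumerates, for every channel, valid lower bounds on $V_-$ whose supremum is within $1/50$ of $V_-$.

*Proof.* For a fixed order, the minimum of $v(B)$ is the minimum of a rational polynomial over a compact semialgebraic set with rational data. It is therefore computable to any accuracy. A bound as in 1) would give a $1/40$-approximation of $V_-$.

Running through all orders gives computable upper bounds that converge to $V_-$. Given lower bounds as in 2), one could wait until an upper and a lower bound differ by less than $1/40$. Both conclusions contradict Theorem 13. $\blacksquare$

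## V. Conclusion

Two statements summarize the results for connected Gaussian MACs with single-antenna users.

*The meta-converse over product priors gives the exact sum-rate dispersion.* To this order, optimizing the priors amounts to choosing one temporal covariance matrix per user. For $\varepsilon<1/2$, non-commuting matrices can be necessary.

*For $\varepsilon<1/2$, that dispersion cannot be computed.* Any exact characterization valid for all numbers of users and antennas must contain a step that is not effective, such as the infimum over all orders in Definition 2.

The reduction uses an unbounded number of users. We do not know whether a fixed number suffices, or whether the same phenomenon occurs over finite alphabets.

## Appendix A: Rounding

*Proof of Lemma 4.* Let $\mathcal K=\{c\in\mathbb R^K:\sum_kc_kh_kh_k^{\mathsf T}=0\}$. By (4) and polarization, every block of $\sum_kh_kh_k^{\mathsf T}\otimes(B_k-P_kI)$ tends to zero in $\|\cdot\|_\tau$.

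At each matrix position, project the vector of entries of the $K$ matrices $B_k-P_kI$ onto $\mathcal K$. This gives symmetric corrections $F_k$, with $\|F_k\|_\tau\to0$, such that the matrices $B_k+F_k$ satisfy the second condition of (3).

To restore positivity, put $G=\sum_k(F_k^2)^{1/2}/\min_lP_l$ and
$$B'_k=(I+G)^{-1/2}(B_k+F_k+P_kG)(I+G)^{-1/2}.$$
These matrices are positive semidefinite and still satisfy the second condition of (3). That condition implies $\sum_k|h_k|^2B'_k=\operatorname{tr}(S-I)\,I$. Hence $\|B'_k\|\le b$ for a constant $b$.

Write $(I+G)^{1/2}=I+H$, so that $0\preceq H\preceq G/2$ and $H^2\preceq G$. Then
$$\|B_k+F_k+P_kG-B'_k\|_\tau=\|HB'_k+B'_kH+HB'_kH\|_\tau\le2b\|G\|_\tau\to0.$$
Thus $\|B_k-B'_k\|_\tau\to0$.

It remains to correct the traces. The vector with entries $c_k=\tau(B'_k)-P_k$ lies in $\mathcal K$ and tends to zero. With $\delta=\max_k|c_k|/P_k$, the matrices
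$$B''_k=(1-\delta)B'_k+\big(\delta P_k-(1-\delta)c_k\big)I$$
eventually form an allocation. They are bounded and $\|B_k-B''_k\|_\tau\to0$, so $v(B)-v(B'')\to0$. Lemma 3 completes the proof. $\blacksquare$

## Appendix B: Trimming

Suppose that $\max_k\|B_k\|_F=O(\Lambda)$, where $\Lambda\ge\sqrt n$. Then $\mathbb EU^2+\mathbb EN^2=O(\Lambda^2)$. Apply (9) and (10) with $\theta=L\Lambda/2$. For every $\delta>0$ we obtain a constant $L$ such that, for all large $n$ and all $\mathcal D$,
$$\gamma_m(\mathcal D)\le e^{-L\Lambda}\quad\Longrightarrow\quad\mathbb E\big[T\,\mathbf 1\{\tilde Y\in\mathcal D\}\big]\le\delta. \tag{13}$$

*Proof of Lemma 8.* We first describe one round of trimming, starting from an extremal sequence with $\max_k\|B_k\|_F=O(\Lambda)$.

*Step 1 (one quadratic form).* Take $L$ from (13) with $\delta=p/4$, and let $0\preceq\Theta\preceq I_m$. Under $\gamma_m$, the variable $\operatorname{tr}(\tilde Y\Theta\tilde Y^{\mathsf T})$ is a weighted sum of independent $\chi^2_1$ variables. The weights are at most $\|S\|$ and sum to $\operatorname{tr}S\operatorname{tr}\Theta$. A Chernoff bound with parameter $1/(4\|S\|)$ gives
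$$\gamma_m\big\{\operatorname{tr}(\tilde Y\Theta\tilde Y^{\mathsf T})>2\operatorname{tr}S\operatorname{tr}\Theta+4\|S\|L\Lambda\big\}\le e^{-L\Lambda}.$$
By (13), the complementary event has probability at least $3p/4-o(1)$ under the true output law.

Expand $\operatorname{tr}(\tilde Y\Theta\tilde Y^{\mathsf T})$. It equals $\sum_k|h_k|^2\tilde X_k^{\mathsf T}\Theta\tilde X_k$, plus a nonnegative noise term, plus cross terms. The input–noise cross terms have second moment $O(n)$. For $k\ne l$,
$$\mathbb E(\tilde X_k^{\mathsf T}\Theta\tilde X_l)^2=\operatorname{tr}(\Theta B_k\Theta B_l)\le\|B_k\|_F\|B_l\|_F=O(\Lambda^2).$$
By Chebyshev's inequality there is a constant $c_1$ such that, for all large $n$, all $k$ and all $\Theta$,
$$Q_k\big\{\tilde X_k^{\mathsf T}\Theta\tilde X_k\le c_1(\operatorname{tr}\Theta+\Lambda)\big\}\ge p/2. \tag{14}$$

*Step 2 (all forms at once).* Consider probability densities $w$ relative to $Q_k$ with $w\le2/p$. Their second-moment matrices $B^w=\mathbb E[w\,\tilde X_k\tilde X_k^{\mathsf T}]$ form a bounded convex set. By (14), for each $\Theta$ some such $w$ has $\operatorname{tr}[\Theta(B^w-c_1I)]\le c_1\Lambda$.

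The minimax theorem, applied to the closure of this set, gives a single $w$ with
$$\operatorname{tr}(B^w-c_1I)_+=\max_\Theta\operatorname{tr}[\Theta(B^w-c_1I)]\le c_1\Lambda+1,$$
where $(\cdot)_+$ denotes the positive part. The set $\{w\ge1/2\}$ has probability at least $p/4$. Restrict $Q_k$ to it, for every $k$. The sequence stays extremal by Lemma 7. The new second moment is at most $(8/p)B^w$, so
$$B_k\preceq cI+E_k,\qquad E_k\succeq0,\qquad\operatorname{tr}E_k=O(\Lambda).$$

*Step 3 (discarding directions).* Shrink the subspace by removing the top $\lceil n^{0.4}\rceil$ eigenvectors of each $E_k$. After compression, $\|E_k\|=O(\Lambda n^{-0.4})$. Since $\|E_k\|_F^2\le\|E_k\|\operatorname{tr}E_k$,
$$\|E_k\|_F=O(\Lambda n^{-0.2}),\qquad\|B_k\|_F=O(\sqrt n+\Lambda n^{-0.2}).$$

On all of $\mathbb R^n$ the power limits allow $\Lambda=n$. Three rounds, with $\Lambda=n$, $n^{0.8}$ and $n^{0.6}$, give (a). Further restrictions preserve (a), with larger constants.

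*Step 4 (property (b)).* Treat the users in the order $l=K-1,\dots,1$. When user $l$ is treated, the matrices $B_k$ with $k>l$ are final.

The nonnegative vector $(\tilde X_l^{\mathsf T}B_k\tilde X_l/m)_{k>l}$ has bounded mean, by (a). So it lies in some cube of side $\eta$ with probability bounded away from zero. Restrict $Q_l$ to that event. The new mean $(\tau(B_kB_l))_{k>l}$ lies in the same cube, which proves (b). $\blacksquare$

## Appendix C: Whiteness and the Gaussian Limit

*Proof of Lemma 9.* By (a), $\|B_k\|=O(n^{0.4})$ and $\|B_k\|_F=O(\sqrt n)$. So (13) holds with $\Lambda=\sqrt n$. The means $\mu_k=\mathbb E\tilde X_k$ satisfy $|\mu_k|^2\le\|B_k\|$. Let $\varphi_k(w)=\mathbb E\,e^{i\langle w,\tilde X_k\rangle}$. For $u\in\mathbb R^d$ write
$$a_k=\langle u,h_k\rangle,\qquad\sigma^2=\sum_ka_k^2P_k,\qquad \Gamma_u=\sum_ka_k^2B_k-\sigma^2I.$$

*Step 1 (typical projections of the output).* A *probe* is a sequence of random vectors $w\in\mathbb R^m$ with $\mathbb E|w|^2=O(1)$ and $\|\mathbb Eww^{\mathsf T}\|=o(n^{-1/2})$. We claim that for every probe and every $u$,
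$$\Delta(w):=\prod_k\varphi_k(a_kw)-e^{-\sigma^2|w|^2/2}\to0\quad\text{in probability}. \tag{15}$$

Choose $\zeta(w)$ of modulus one with $\zeta\Delta=|\Delta|$, and define
$$F(y)=\mathbb E_w\big[\zeta(w)\,e^{iu^{\mathsf T}yw}\big].$$
Then $|F|\le1$. Writing $F_0$ for the mean of $F$ under $\gamma_m$, we have
$$\mathbb EF(\tilde Y)-F_0=\mathbb E_w\big[e^{-|u|^2|w|^2/2}\,|\Delta(w)|\big]. \tag{16}$$

By Cauchy–Schwarz, $F$ is Lipschitz in the Frobenius norm with constant $|u|\,\|\mathbb Eww^{\mathsf T}\|^{1/2}=o(n^{-1/4})$. Gaussian concentration gives $\gamma_m\{|F-F_0|>\delta\}\le e^{-L\sqrt n}$ for all fixed $\delta,L>0$ and large $n$. By (13),
$$\mathbb E[T\,F(\tilde Y)]=pF_0+o(1).$$

Concentration in the noise also shows that $F(\tilde Y)-\bar F(X)\to0$ in $L^1$, where
$$\bar F(X)=\mathbb E[F(\tilde Y)\mid X]=\mathbb E_w\Big[\zeta(w)\,e^{-|u|^2|w|^2/2}\prod_ke^{ia_k\langle w,\tilde X_k\rangle}\Big].$$
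This is an average of bounded product functions. So (8) gives
$$\mathbb E[T\,F(\tilde Y)]=p\,\mathbb EF(\tilde Y)+o(1).$$
Since $p>0$, the quantity (16) tends to zero. As $|w|$ is tight, (15) follows.

*Step 2 (whiteness).* Let $0\preceq\Theta\preceq I$ be any sequence of matrices, and use the probe $w\sim\mathcal N(0,\Theta/m)$. Then $|w|^2-\tau(\Theta)\to0$ in probability. Put $\xi=\sum_ka_k\tilde X_k$. Averaging (15) over $w$, with $su$ in place of $u$, gives
$$\mathbb E\,e^{-s^2\xi^{\mathsf T}\Theta\xi/(2m)}-e^{-s^2\sigma^2\tau(\Theta)/2}\to0\quad\text{for every }s.$$

The variable $\xi^{\mathsf T}\Theta\xi/m$ is nonnegative and uniformly bounded. By the continuity theorem for Laplace transforms, applied along subsequences, its mean is $\sigma^2\tau(\Theta)+o(1)$. The cross terms $\mu_k^{\mathsf T}\Theta\mu_l/m$ in this mean tend to zero. Hence $\tau(\Theta\Gamma_u)\to0$.

Take for $\Theta$ the projections onto the positive and the negative eigenspaces of $\Gamma_u$. The eigenvalues $\lambda_j$ of $\Gamma_u$ then satisfy $\sum_j|\lambda_j|=o(n)$.

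By (a), $-\sigma^2I\preceq\Gamma_u\preceq c'I+E$, where $E\succeq0$ and $\|E\|_F=O(n^{0.4})$. Weyl's inequality gives $|\lambda_j|\le c''+e_j$, where $e_j$ are the correspondingly ordered eigenvalues of $E$. Therefore
$$\|\Gamma_u\|_F^2\le c''\sum_j|\lambda_j|+\|\Gamma_u\|_F\|E\|_F=o(n).$$
This is (4). Summing traces over an orthonormal basis of vectors $u$ gives $\sum_k|h_k|^2(\tau(B_k)-P_k)\to0$. Since $\tau(B_k)\le P_kn/m$, each $\tau(B_k)$ tends to $P_k$.

*Step 3 (separating the users).* Fix $k$ and let
$$w_k=m^{-1/2}\sum_{l<k}g_{kl}\tilde X_l .$$
This vector is bounded, and $\mathbb Ew_kw_k^{\mathsf T}\preceq(K/m)\sum_{l<k}g_{kl}^2B_l$. That matrix has operator norm $O(n^{-0.6})$ and Frobenius norm $O(n^{-1/2})$. In particular the law of $w_k$ defines a probe. We claim that for every $s$,
$$\varphi_k(sw_k)-e^{-s^2w_k^{\mathsf T}B_kw_k/2}\to0\quad\text{in probability}. \tag{17}$$

Fix $u$ with all $a_j\ne0$. The following hold in probability for $w=w_k$:

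- (i) $\prod_j\varphi_j(s'a_jw)-e^{-s'^2\sigma^2|w|^2/2}\to0$ for every rational $s'$, by (15);
- (ii) $\langle\mu_j,w\rangle\to0$ for every $j$, since its second moment is $O(n^{0.4-0.6})$;
- (iii) $w^{\mathsf T}\Gamma_uw\to0$, since $\mathbb E|w^{\mathsf T}\Gamma_uw|\le\|\Gamma_u\|_F\|\mathbb Ew w^{\mathsf T}\|_F\to0$.

Suppose that (17) fails. A diagonal choice then gives, along a subsequence, bounded deterministic vectors $w$ that satisfy (i)–(iii) and for which the difference in (17) stays away from zero.

By (iii), the second moments $w^{\mathsf T}B_jw$ are bounded. Pass to a further subsequence on which $|w|\to\kappa$, $w^{\mathsf T}B_jw\to\beta_j$, and the variables $\langle w,\tilde X_j\rangle$ converge in law to independent variables $\xi_j$. These have mean zero by (ii), and $\mathbb E\xi_j^2\le\beta_j$.

By (i), $\sum_ja_j\xi_j\sim\mathcal N(0,\sigma^2\kappa^2)$. Cramér's theorem [15] states that independent variables with a Gaussian sum are themselves Gaussian, possibly degenerate. So each $\xi_j$ is Gaussian. By (iii),
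$$\sum_ja_j^2\,\mathbb E\xi_j^2=\sigma^2\kappa^2=\sum_ja_j^2\beta_j,$$
which forces $\mathbb E\xi_j^2=\beta_j$ for every $j$. Thus $\varphi_k(sw)\to e^{-s^2\beta_k/2}$, a contradiction. This proves (17).

*Step 4 (the law of $U$).* We have $U/\sqrt m=\sum_k\langle\tilde X_k,w_k\rangle$, where $w_k$ depends only on the users before $k$. For distinct $l,l'<k$,
$$\mathbb E\big(\tilde X_l^{\mathsf T}B_k\tilde X_{l'}/m\big)^2\le\|B_k\|^2\|B_l\|_F\|B_{l'}\|_F/m^2=O(n^{-0.2}).$$
Together with (b), this gives
$$\Big|w_k^{\mathsf T}B_kw_k-\sum_{l<k}g_{kl}^2\tau(B_kB_l)\Big|\le\eta\sum_{l<k}g_{kl}^2+o_P(1).$$

In $\mathbb E\,e^{isU/\sqrt m}$, integrate out users $K,K-1,\dots,2$ in turn. By (17), the conditional factor contributed by user $k$ can be replaced by the constant
$$\exp\Big(-\frac{s^2}2\sum_{l<k}g_{kl}^2\tau(B_kB_l)\Big),$$
at a cost of at most $\frac12\eta s^2\sum_{l<k}g_{kl}^2+o(1)$. The constants multiply to $e^{-s^2v(B)/2}$, and the costs add to $c_0\eta s^2+o(1)$. $\blacksquare$
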